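\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem*{restated}{Theorem 1}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Learning mixtures of multinomial logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an arbitrary mixture of $k$ {\sl multinomial logits} over $n$ items can be learned in time $n^{O(k)}\cdot\poly(1/\eps)$. Our algorithm offers slates of at most $2k$ items, fixed in advance, and sees one choice from each user. Its hypothesis is $\eps$-close to the truth in total variation distance on every slate, of every size. The slate size $2k$ is exactly optimal, and the exponent $O(k)$ is optimal among non-adaptive algorithms.

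To our knowledge, no polynomial-time algorithm was known for any $k\ge 3$. We also show that time $\poly(n,k,1/\eps)$ suffices to be accurate on most slates drawn from an arbitrary distribution.
\end{abstract}

\section{Introduction}

The multinomial logit~\cite{Luc59} is the standard model of discrete choice. Each of $n$ items has a positive weight. A user who is offered a {\sl slate}, meaning a nonempty set $S\subseteq[n]$, picks an item of $S$ with probability proportional to its weight.

One logit cannot describe a population with differing tastes, and the usual remedy is a mixture. In a {\sl mixture of $k$ logits}, a user has a hidden type $m\in[k]$ with probability $\lambda_m$, and type $m$ gives item $i$ a weight $a_{m,i}>0$. The choice from $S$ then has the distribution
\begin{equation}\label{eq:mixture}
D_S(i)=\sum_{m=1}^k\lambda_m\,\frac{a_{m,i}}{\sum_{j\in S}a_{m,j}}\qquad(i\in S).
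\end{equation}
With enough types, these mixtures approximate every random utility model~\cite{MT00}.

Mixtures of logits are widely used in economics and in recommendation, but they are mostly fitted by heuristics. Chierichetti, Kumar, and Tomkins~\cite{CKT18b} gave the first polynomial-time learning algorithm, for two equally likely types, and Tang~\cite{Tan20} studied two types with general probabilities. These works leave two questions open:
\begin{itemize}
\item[$\circ$] Can a mixture of {\sl three or more} logits be learned in polynomial time?
\item[$\circ$] How {\sl large} must the slates be in order to learn a mixture of $k$ logits?
\end{itemize}

We answer both for the task of learning the choice probabilities. The main construction resembles one in the work of Blanc, Lange, and Tan~\cite{BLT21} on stochastic decision trees.

\subsection{Our results}

\begin{definition}[Slate queries]
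A {\sl query} to a slate $S$ returns an independent sample from $D_S$. An algorithm is {\sl non-adaptive} if it chooses all of its queries before seeing any answers. A hypothesis $\widehat D$ is {\sl $\eps$-accurate} if $\tv(\widehat D_S,D_S)\le\eps$ for every slate $S\subseteq[n]$.
\end{definition}

Each query is answered by a new user. The learner never sees a type, and never sees two choices that are known to come from the same type. Throughout we assume $n\ge2$.

\begin{theorem}[Learning mixtures of logits]\label{thm:main}
There is a non-adaptive algorithm that, given $k$, $\eps$, and query access to any mixture of $k$ logits over $n$ items, makes $n^{O(k)}/\eps^2$ queries to slates of size at most $2k$, runs in time $n^{O(k)}\cdot\poly(1/\eps)$, and with high probability outputs an $\eps$-accurate hypothesis.
\end{theorem}

The theorem needs no separation between the types, no genericity, no lower bound on the $\lambda_m$, and no bound on the ratios between weights. Its slate size and its dependence on $n$ are matched by lower bounds.

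\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge600k^6$. Suppose that an algorithm outputs a $\frac1{10}$-accurate hypothesis with probability at least $\frac23$ for every mixture of $k$ logits over $n$ items, using at most $q$ queries.
\begin{enumerate}
\item It must use slates of size at least $2k$, even if a query to $S$ reveals $D_S$ exactly.
\item If its slates have size at most $r$, then $q\ge\frac13\big(n/(32k^4r)\big)^{2k-1}$.
\item If it is non-adaptive, with slates of any size, then $q\ge\frac13\big(n/(96k^5)\big)^{2k-1}$.
\end{enumerate}
\end{theorem}

Our last result removes the exponential dependence on $k$ when large slates may be queried and the learner has examples of the slates on which it will be tested.

\begin{theorem}[Polynomial time under any distribution over slates]\label{thm:pac}
There is an algorithm that, given $k$, $\eps$, query access to any mixture of $k$ logits, and samples from any distribution $\mu$ over slates, runs in time $\poly(n,k,1/\eps)$ and with probability at least $0.9$ outputs a hypothesis $\widehat D$ with
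\[\Pr_{S\sim\mu}\big[\tv(\widehat D_S,D_S)>\eps\big]\le\eps.\]
\end{theorem}

In Theorems~\ref{thm:main} and~\ref{thm:pac}, the hypothesis can be evaluated on any slate within the stated time and without further queries. Both algorithms are improper: the hypothesis need not be a mixture of $k$ logits. They do not recover the weights, which no bounded number of samples can do without assumptions. We leave open whether proper learning is possible in the time of Theorem~\ref{thm:main}, and whether $\poly(n,k,1/\eps)$ adaptive queries to large slates can give accuracy on every slate.

\subsubsection{Summary and comparison with existing algorithms}

The main results of~\cite{CKT18b,Tan20} recover the weights of two types from exact choice probabilities. In the sampling model, Chierichetti et al.\ give near-optimal algorithms for a single logit~\cite{CGK+26}. They also show that every random utility model can be learned to constant accuracy in time $2^{\widetilde O(\sqrt n)}$, from slates of size about $\sqrt n$~\cite{CGK+24}. This is the best earlier bound that we know of for an arbitrary mixture of three logits. Table~\ref{table} lists these results alongside ours.

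Other work concerns different data or different models. The algorithms of~\cite{OS14,HSY22} use several observations from each user and place conditions on the mixture. Mixtures of $k$ deterministic rankings can be learned from exact choice probabilities~\cite{CKT18a}. Identifiability of mixtures of ranking models is studied in~\cite{ZPX16,ZZLL22}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Types & Answers & Running time & Guarantee\\ \hline\hline
\cite{CGK+26} & $k=1$ & samples & $\widetilde O(n)$ & every slate\\ \hline
\cite{CKT18b} & $k=2$, equally likely & exact & $\poly(n)$ & weights\\ \hline
\cite{Tan20} & $k=2$, generic & exact & $\poly(n)$ & weights\\ \hline
\cite{CGK+24} & any $k$ & samples & $2^{\widetilde O(\sqrt n)}$ & every slate\\ \hline\hline
{\bf Theorem~\ref{thm:main}} & any $k$ & samples & $n^{O(k)}$ & every slate\\ \hline
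{\bf Theorem~\ref{thm:pac}} & any $k$ & samples & $\poly(n,k)$ & most slates from $\mu$\\ \hline
\end{tabular}
\caption{Algorithms for learning mixtures of logits from slate queries, for constant $\eps$.}
\label{table}
\end{table}

\subsection{Our techniques}

A stochastic decision tree is a mixture of deterministic trees. Blanc, Lange, and Tan~\cite{BLT21} eliminate the hidden choice of a tree by stacking several of the deterministic trees, so that all of them run on the same input. Only at the leaf is a coin flipped to decide whose answer to report. The result is a single larger tree whose randomness is confined to its leaves, and they fit it with a noise-tolerant algorithm. Our proof of Theorem~\ref{thm:main} has the same two steps.

\begin{itemize}
\item[$\circ$] {\sl Structural lemma:} Let each of the $k$ types choose independently from the same slate, and only afterwards draw the type whose choice is reported. The $k$-tuple of choices follows a {\sl single} logit over tuples. A mixture is therefore one logit over shortlists of at most $k$ items, followed by a random choice that depends only on the shortlist. We call this a {\sl stochastic-leaf logit}.

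\item[$\circ$] {\sl Noise-tolerant learning of stochastic-leaf logits:} We drop the requirement that the weight of a tuple be a product. Fitting noisy estimates on slates of size at most $2k$ then becomes a linear program. We show that {\sl every} feasible solution is accurate on {\sl every} slate. After clearing denominators, the difference between two models is a polynomial of degree $2k-1$, so small slates control it. The denominators only grow with the slate, so the error bound does not depend on the magnitudes of the weights.
\end{itemize}

In~\cite{BLT21} only a random sample of the components is stacked. We stack all of them, since extrapolating to large slates would amplify the sampling error. Putting rational functions over a common denominator is a familiar device in complexity theory~\cite{BRS95}, and fitting a rational function by linear inequalities is classical~\cite{Che66}. Polynomials were used to pass from small slates to large ones in~\cite{CGK+24}, where their degree is about $\sqrt n$.

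Theorem~\ref{thm:lower} uses mixtures in which the types disagree about only one item. Zhao, Piech, and Xia~\cite{ZPX16} used examples of this kind to show that $k$-component Plackett--Luce mixtures over $2k-1$ items are not identifiable. We choose the weights so that a constant gap appears on a large slate.

Theorem~\ref{thm:pac} has a separate proof. We show that a mixture of logits is very close to a weighted automaton with few states, and then apply the method of prefixes and suffixes~\cite{BBB+00}. Our handling of noise follows work on low-rank sequence models: barycentric spanners as in~\cite{LM25}, and one linear program across all positions as in~\cite{GLS25}.

\subsection{Preliminaries}

We write $\tv(p,p')=\frac12\sum_i|p(i)-p'(i)|$, and $A+i$ for $A\cup\{i\}$. A real function $P$ on the subsets of a set $V$ has {\sl degree at most $d$} if it can be written as
\[P(A)=\sum_{B\subseteq V,\ |B|\le d}c_B\,\Ind[B\subseteq A].\]
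Since $\Ind[B\subseteq A]\,\Ind[B'\subseteq A]=\Ind[B\cup B'\subseteq A]$, the degree of a product is at most the sum of the degrees. We use two standard facts.

\begin{fact}[Small sets control a low-degree function]\label{fact:mobius}
If $|V|\le n-1$ and $P$ has degree at most $d$, then $|P(V)|\le(2n)^d\max_{A\subseteq V,\,|A|\le d}|P(A)|$.
\end{fact}

\begin{proof}
Let $\Gamma$ be the maximum. M\"obius inversion gives $c_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}P(A)$, so $|c_B|\le2^{|B|}\Gamma$. Hence $|P(V)|\le\Gamma\sum_{b=0}^d(2n-2)^b\le(2n)^d\,\Gamma$.
\end{proof}

\begin{fact}[Barycentric spanners, see~\cite{AK08}]\label{fact:spanner}
Let $v_1,\ldots,v_M,v$ be i.i.d.\ random vectors in $\R^K$. With probability at least $1-K/(M+1)$, there is a $c\in\R^M$ with $\|c\|_1\le K$ and $v=\sum_ac(a)v_a$.
\end{fact}

\begin{proof}
Among the $M+1$ vectors, choose a basis of their span with the largest volume. By Cramer's rule, each vector is a combination of this basis with coefficients in $[-1,1]$. So at most $K$ of the vectors fail to be a combination of the others with $\ell_1$ norm at most $K$. The claim follows by symmetry.
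\end{proof}

\section{Representing mixtures as stochastic-leaf logits}

\begin{definition}[Stochastic-leaf logit]
A {\sl stochastic-leaf logit of order $k$} is given by numbers $u_{T,i}\ge0$, for $T\subseteq[n]$ with $1\le|T|\le k$ and $i\in T$, such that $u_{\{i\},i}>0$ for all $i$. Its choice probabilities are $D_S(i)=N_i(S)/Q(S)$, where
\begin{equation}\label{eq:NQ}
N_i(S)=\sum_{T:\ i\in T\subseteq S}u_{T,i}\qquad\text{and}\qquad Q(S)=\sum_{i\in S}N_i(S).
\end{equation}
\end{definition}

In words, the user draws a shortlist $T\subseteq S$ with probability proportional to $\sum_iu_{T,i}$. This shortlist plays the role of a leaf. She then picks $i\in T$ with probability proportional to $u_{T,i}$. For slates $A\subseteq S$ we have $0<Q(A)\le Q(S)$.

\begin{lemma}[Stacking]\label{lem:stack}
Every mixture of $k$ logits is a stochastic-leaf logit of order $k$.
\end{lemma}

\begin{proof}
Define
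\[u_{T,i}=\sum_{\substack{(j_1,\ldots,j_k)\in[n]^k\\ \{j_1,\ldots,j_k\}=T}}\ \Big(\prod_{m=1}^ka_{m,j_m}\Big)\Big(\sum_{m=1}^k\lambda_m\Ind[j_m=i]\Big).\]
These numbers are nonnegative, and $u_{\{i\},i}=\prod_ma_{m,i}>0$. Write $a_m(S)=\sum_{j\in S}a_{m,j}$. Summing over $T\subseteq S$ amounts to summing over all tuples in $S^k$. So for $i\in S$,
\[N_i(S)=\sum_{m=1}^k\lambda_m\,a_{m,i}\prod_{m'\ne m}a_{m'}(S),\qquad\text{and hence}\qquad Q(S)=\prod_{m=1}^ka_m(S).\]
The ratio $N_i(S)/Q(S)$ is~\eqref{eq:mixture}.
\end{proof}

\section{A linear program for fitting a stochastic-leaf logit}

Call a slate {\sl small} if it has at most $2k$ items. There are at most $n^{2k}$ pairs $(A,i)$ with $A$ small and $i\in A$, since such a pair is specified by a $2k$-tuple whose first entry is $i$ and whose set of entries is $A$. The procedure {\sc Fit} in Figure~\ref{fig:fit} finds a model that matches an estimate for each of these pairs.

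\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
$\textsc{Fit}(p,\tau)$:

\smallskip
{\bf Input:} Rationals $p_A(i)$ for every small slate $A$ and $i\in A$, and a rational $\tau>0$.

{\bf Output:} A stochastic-leaf logit of order $k$, or ``fail.''
\begin{enumerate}
\item Take the $u_{T,i}$ as variables, so that $N_i(A)$ and $Q(A)$ in~\eqref{eq:NQ} are linear forms.
\item Solve the following system of linear inequalities:
\begin{itemize}
\item[$\circ$] $u_{T,i}\ge0$ for all $T$ and $i\in T$, and $u_{\{i\},i}\ge1$ for all $i$;
\item[$\circ$] $(p_A(i)-\tau)\,Q(A)\le N_i(A)\le(p_A(i)+\tau)\,Q(A)$ for all small $A$ and $i\in A$.
\end{itemize}
\item Return any solution, or ``fail'' if there is none.
\end{enumerate}
\end{minipage}}
\caption{Fitting a stochastic-leaf logit to estimates on small slates.}
\label{fig:fit}
\end{figure}

\begin{lemma}[Correctness of {\sc Fit}]\label{lem:correct}
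Let $D$ be a stochastic-leaf logit of order $k$ with $|D_A(i)-p_A(i)|\le\tau$ for all small $A$ and $i\in A$. Then $\textsc{Fit}(p,\tau)$ returns a stochastic-leaf logit $\widehat D$ of order $k$ with $|\widehat D_A(i)-D_A(i)|\le2\tau$ for all small $A$ and $i\in A$.
\end{lemma}

\begin{proof}
The first group of constraints makes every $Q(A)$ positive. The second group then says exactly that $|N_i(A)/Q(A)-p_A(i)|\le\tau$. Multiplying the parameters of $D$ by a large constant does not change $D$, and it makes them satisfy both groups. So the system is feasible, and the triangle inequality gives the claim for any solution.
\end{proof}

\begin{lemma}[Efficiency of {\sc Fit}]\label{lem:efficient}
If $\tau$ and the $p_A(i)$ have bit length at most $b$, then $\textsc{Fit}(p,\tau)$ runs in time $\poly(n^k,b)$. Its output can be evaluated on any slate in time $\poly(n^k,b)$.
\end{lemma}

\begin{proof}
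The system has at most $n^k$ variables and $O(n^{2k})$ constraints, with coefficients of bit length $O(b)$. Linear programming finds a solution of bit length $\poly(n^k,b)$ in time $\poly(n^k,b)$ whenever a real solution exists. Evaluation consists of computing the sums in~\eqref{eq:NQ}.
\end{proof}

The true weights do not appear in the system, so their magnitudes have no effect on the running time.

\section{Learning mixtures of logits: proof of Theorem~\ref{thm:main}}

We prove the theorem with an explicit failure probability $\delta\le\frac12$.

\begin{restated}
There is a non-adaptive algorithm that, given $k$, $\eps$, $\delta$, and query access to any mixture of $k$ logits over $n$ items, makes $n^{O(k)}\log(1/\delta)/\eps^2$ queries to slates of size at most $2k$, runs in time $n^{O(k)}\cdot\poly(1/\eps,\log(1/\delta))$, and with probability at least $1-\delta$ outputs an $\eps$-accurate hypothesis.
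\end{restated}

What remains is to pass from small slates to all slates.

\begin{lemma}[Extrapolation]\label{lem:extrapolate}
Let $D$ and $D'$ be stochastic-leaf logits of order $k$ with $|D_A(i)-D'_A(i)|\le\gamma$ for all small $A$ and $i\in A$. Then for every slate $S$ and $i\in S$,
\[|D_S(i)-D'_S(i)|\le(2n)^{2k-1}\gamma.\]
\end{lemma}

\begin{proof}
Let $N_i,Q$ and $N_i',Q'$ be the functions~\eqref{eq:NQ} of the two models. Fix $S$ and $i\in S$, and let $V=S\setminus\{i\}$. For $A\subseteq V$ define
\[P(A)=N_i(A+i)\,Q'(A+i)-N_i'(A+i)\,Q(A+i).\]
A shortlist $T$ lies in $A+i$ exactly when $T\setminus\{i\}\subseteq A$. So $Q(A+i)$ has degree at most $k$ as a function of $A$. Every shortlist counted by $N_i$ contains $i$, so $N_i(A+i)$ has degree at most $k-1$. The same holds for the second model, and therefore $P$ has degree at most $2k-1$.

If $|A|\le2k-1$ then $A+i$ is small. Since $Q$ and $Q'$ are positive and monotone,
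\[|P(A)|=|D_{A+i}(i)-D'_{A+i}(i)|\cdot Q(A+i)\,Q'(A+i)\le\gamma\,Q(S)\,Q'(S).\]
Fact~\ref{fact:mobius} now gives $|P(V)|\le(2n)^{2k-1}\gamma\,Q(S)\,Q'(S)$. The lemma follows because $P(V)$ equals $(D_S(i)-D'_S(i))\,Q(S)\,Q'(S)$.
\end{proof}

With $\gamma=0$, Lemmas~\ref{lem:stack} and~\ref{lem:extrapolate} show that two mixtures of $k$ logits that agree on slates of size at most $2k$ agree on all slates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\tau=1/\lceil(2n)^{2k}/\eps\rceil$. Query every small slate $A$ a total of $R=\lceil\ln(2n^{2k}/\delta)/(2\tau^2)\rceil$ times, and let $p_A(i)$ be the fraction of the answers equal to $i$. Output $\widehat D=\textsc{Fit}(p,\tau)$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $p_A(i)$ is within $\tau$ of $D_A(i)$. Suppose that this happens. By Lemma~\ref{lem:stack}, the target $D$ is a stochastic-leaf logit of order $k$. By Lemma~\ref{lem:correct}, we may apply Lemma~\ref{lem:extrapolate} to $D$ and $\widehat D$ with $\gamma=2\tau$. For every slate $S$, this gives
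\[\tv(\widehat D_S,D_S)\le\tfrac12\cdot n\cdot(2n)^{2k-1}\cdot2\tau\le\eps.\]
There are at most $n^{2k}R$ queries, and Lemma~\ref{lem:efficient} bounds the running time.
\end{proof}

\section{Lower bounds: proof of Theorem~\ref{thm:lower}}

Consider mixtures with one special item $\star$ and $N$ {\sl ordinary} items, where every type gives each ordinary item weight $1$. Any two such mixtures agree on slates without $\star$. On a slate with $\star$, their total variation distance is the difference between their probabilities of choosing $\star$.

\begin{lemma}[Two mixtures that differ only on large slates]\label{lem:pair}
Let $N\ge200k^6$ and $d=2k-1$. There are two mixtures of $k$ logits of this form whose distance $\Delta(s)$, on a slate consisting of $\star$ and $s$ ordinary items, satisfies
\[\Delta(s)=0\ \text{ for }s\le d-1,\qquad\Delta(s)\le(16k^4s/N)^d\ \text{ for all }s,\qquad\Delta(N)>\tfrac15.\]
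\end{lemma}

\begin{proof}
Unless stated otherwise, $j$ and $l$ range over $[2k]$. Put
\[z_j=\frac{j^4}{N},\qquad\pi_j=\prod_{l\ne j}(z_l-z_j),\qquad W(z)=\prod_{h=1}^{d-1}(1+hz),\qquad c_j=\frac{W(z_j)}{\pi_j}.\]
Lagrange interpolation and partial fractions give, respectively,
\begin{equation}\label{eq:identities}
\sum_j\frac{G(z_j)}{\pi_j}=0\quad\text{if }\deg G\le d-1,\qquad\qquad\sum_j\frac1{\pi_j(1+sz_j)}=\frac{s^d}{\prod_j(1+sz_j)}.
\end{equation}
In particular $\sum_jc_j=0$. The sign of $c_j$ is $(-1)^{j-1}$, so the odd and the even indices each contribute $Z=\frac12\sum_j|c_j|$ to $\sum_j|c_j|$. Let type $j$ give $\star$ the weight $1/z_j$. The first mixture uses the $k$ odd types and the second uses the $k$ even types, with probabilities $|c_j|/Z$.

Type $j$ chooses $\star$ with probability $1/(1+sz_j)$. For $s\ge1$, the function $W(z)/(1+sz)$ equals $W(-1/s)/(1+sz)$ plus a polynomial in $z$ of degree at most $d-1$. So~\eqref{eq:identities} gives
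\[\Delta(s)=\frac1Z\,\Big|\sum_j\frac{c_j}{1+sz_j}\Big|=\frac{s(s-1)\cdots(s-d+1)}{Z\prod_j(1+sz_j)},\]
and this also holds for $s=0$. The first claim follows. So does the second, because $Z\ge c_1\ge z_{2k}^{-d}=(N/(16k^4))^d$.

For the third claim, $N\ge200k^6$ implies that $W(z_j)\le\exp(32k^6/N)<1.18$ and that $N(N-1)\cdots(N-d+1)\ge0.99N^d$. Substituting the definition of $Z$, we get
\[\frac1{\Delta(N)}\le\frac{1.18}{1.98}\cdot\prod_l(1+l^{-4})\cdot\sum_j\frac{j^4}{\prod_{l\ne j}|1-j^4/l^4|}.\]
The first product is at most $2e^{\zeta(4)-1}<2.2$. The product in the denominator only decreases if $l$ ranges over all positive integers other than $j$. By the product formulas for $\sin$ and $\sinh$, it then equals
\[\prod_{l\ne j}\Big|1-\frac{j^2}{l^2}\Big|\cdot\prod_{l\ne j}\Big(1+\frac{j^2}{l^2}\Big)=\frac12\cdot\frac{\sinh(\pi j)}{2\pi j}.\]
The sum is therefore at most $\sum_{j\ge1}4\pi j^5/\sinh(\pi j)<3.2$. Altogether $1/\Delta(N)<4.2$.
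\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\Delta(N)>\frac15$, no hypothesis is $\frac1{10}$-accurate for both mixtures of Lemma~\ref{lem:pair}. The algorithm's views under the two mixtures, including its own coins, must therefore be at total variation distance at least $\frac13$.

For the first two parts take $N=n-1\ge n/2$. The mixtures agree exactly on slates of size at most $2k-1$, which proves part~1. On a slate of size at most $r$ their distance is at most $(32k^4r/n)^d$. Coupling the answers one query at a time gives $q\,(32k^4r/n)^d\ge\frac13$, which proves part~2.

For part~3 take $N=\lfloor(n-1)/2\rfloor\ge n/3$. Choose the $N$ ordinary items uniformly at random among the $n-1$ items other than $\star$. Give each remaining item a large weight $H$ in every type. The distance on a slate is still the difference between the probabilities of choosing $\star$, so it is at most $N/H$ if the slate has an item of weight $H$.

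A fixed slate consisting of $\star$ and $t$ other items avoids the items of weight $H$ with probability at most $2^{-t}$. Since $t/d\le2^{t/d}$, its expected distance is at most
\[2^{-t}(16k^4t/N)^d+N/H\ \le\ (16k^4d/N)^d+N/H\ \le\ (96k^5/n)^d+N/H.\]
The slates of a non-adaptive algorithm are independent of the set of ordinary items, while the views are at distance at least $\frac13$ for every such set. Averaging gives $q\big((96k^5/n)^d+N/H\big)\ge\frac13$. Now let $H\to\infty$.
\end{proof}

\section{Learning under a distribution over slates: proof of Theorem~\ref{thm:pac}}

We identify subsets of $[n]$ with strings $x\in\{0,1\}^n$, and write $x_{\le\ell}$ and $x_{>\ell}$ for prefixes and suffixes. For each item $i$ we learn the function $f(x)=D_{x+i}(i)$.

\subsection{Approximation by a short sum of products}

\begin{lemma}[Mixtures of logits have low approximate rank]\label{lem:rank}
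For $\tau\in(0,\frac12)$ there is a $K=O(k\log^2(1/\tau))$, depending only on $k$ and $\tau$, and a function of the form
\[g(x)=\sum_{r=1}^Kw_r\prod_{j=1}^n\rho_{r,j}^{\,x_j}\]
such that $|f(x)-g(x)|\le\tau/2$ for all $x$.
\end{lemma}

\begin{proof}
We have $f(x)=\sum_m\lambda_m/(1+y_m)$, where $y_m=\sum_{j\ne i}x_ja_{m,j}/a_{m,i}\ge0$. For any $t$, the function $e^{-ty_m}$ is a product of the required form. It thus suffices to approximate
\[\frac1{1+y}=\int_0^\infty e^{-ty}\,e^{-t}\,dt\]
to within $\tau/2$, uniformly over $y\ge0$, by a combination of $O(\log^2(1/\tau))$ functions $e^{-ty}$. This is a standard quadrature, which we include for completeness.

Cover $[\tau/8,\ln(8/\tau)]$ by $O(\log(1/\tau))$ consecutive intervals of the form $[2h,4h]$. The measure $e^{-t}dt$ has mass at most $\tau/4$ outside them. On $[2h,4h]$, expand $e^{-ty}$ in powers of $t-3h$. The term of degree $s$ has magnitude at most $e^{-3hy}(hy)^s/s!\le3^{-s}$. So on this interval $e^{-ty}$ is within $3^{-L}/2$ of a polynomial in $t$ of degree $L$.

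By Carath\'eodory's theorem, we can replace the measure on each interval by a nonnegative measure with at most $L+2$ atoms and the same moments of orders $0,\ldots,L$. In total this changes the integral by at most $3^{-L}$. Take $L=\lceil\log_3(4/\tau)\rceil$.
\end{proof}

For every $\ell$ we can write $g(x)=\langle\alpha(x_{\le\ell}),\beta(x_{>\ell})\rangle$, where these vectors in $\R^K$ have coordinates $w_r\prod_{j\le\ell}\rho_{r,j}^{\,x_j}$ and $\prod_{j>\ell}\rho_{r,j}^{\,x_j}$. They are used only in the analysis.

\subsection{The algorithm and its analysis}

Choose $\tau=1/\poly(n,k,1/\eps)$ so that $6n^2K^2\tau\le\eps$. This is possible because $K$ is polylogarithmic in $1/\tau$. Draw $M=\lceil40n^2K/\eps\rceil$ slates $x^1,\ldots,x^M$ from $\mu$. For every item $i$, position $\ell\in[n]$, and bit $z$, form the $M\times M$ matrix $H^z_\ell$ whose $(a,b)$ entry is an estimate of
\[f\big(x^a_{<\ell}\;z\;x^b_{>\ell}\big).\]
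Polynomially many queries make all the estimates accurate to within $\tau/2$, with probability at least $0.95$. Assume that this happens. Each entry is then within $\tau$ of the corresponding value of $g$. Let $H_\ell$ be the matrix whose row $a$ is row $a$ of $H^z_\ell$ for $z=x^a_\ell$, so that its entries estimate $g(x^a_{\le\ell}\,x^b_{>\ell})$.

The hypothesis stores these matrices. To predict $f(x)$, it sets $c_0=(1,0,\ldots,0)$ and solves a linear program for row vectors $c_1,\ldots,c_n\in\R^M$ with
\begin{equation}\label{eq:chain}
\|c_\ell\|_1\le K\qquad\text{and}\qquad\big\|c_{\ell-1}H^{x_\ell}_\ell-c_\ell H_\ell\big\|_\infty\le2K\tau\qquad\text{for all }\ell\in[n].
\end{equation}
The prediction is the first entry of $c_nH_n$, or $0$ if the program is infeasible.

Call $x$ {\sl good} for $i$ if, for every $\ell\in[n]$, the vector $\alpha(x_{\le\ell})$ is a combination of the $\alpha(x^a_{\le\ell})$ and the vector $\beta(x_{>\ell})$ is a combination of the $\beta(x^b_{>\ell})$, in both cases with coefficients of $\ell_1$ norm at most $K$.

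\begin{lemma}[Accuracy on good slates]\label{lem:good}
If $x$ is good for $i$, then the prediction is within $6nK^2\tau$ of $f(x)$.
\end{lemma}

\begin{proof}
We first check that~\eqref{eq:chain} is feasible. Let $c_\ell$ be the coefficients that express $\alpha(x_{\le\ell})$. If the matrices held exact values of $g$, then entry $b$ of both $c_{\ell-1}H_\ell^{x_\ell}$ and $c_\ell H_\ell$ would be $g(x_{\le\ell}\,x^b_{>\ell})$. The errors in the matrices move each of them by at most $K\tau$.

Now take any solution, and for $0\le\ell\le n$ put $G_\ell=\sum_ac_\ell(a)\,g(x^a_{\le\ell}\,x_{>\ell})$. Then $G_0=g(x)$, and $G_n$ is within $K\tau$ of the prediction. Moreover $G_{\ell-1}-G_\ell=\langle e_\ell,\beta(x_{>\ell})\rangle$, where
\[e_\ell=\sum_ac_{\ell-1}(a)\,\alpha(x^a_{<\ell}\,x_\ell)-\sum_ac_\ell(a)\,\alpha(x^a_{\le\ell}).\]
By~\eqref{eq:chain} and the accuracy of the matrices, $|\langle e_\ell,\beta(x^b_{>\ell})\rangle|\le4K\tau$ for every $b$. As $x$ is good, it follows that $|G_{\ell-1}-G_\ell|\le4K^2\tau$. The total error is at most $\tau/2+4nK^2\tau+K\tau\le6nK^2\tau$.
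\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
On a slate $S$, compute the predictions for all $i\in S$, and let $\widehat D_S$ be a distribution on $S$ that is closest to this vector in $\ell_1$. If $S$ is good for every item, Lemma~\ref{lem:good} puts the vector within $6n^2K^2\tau\le\eps$ of $D_S$ in $\ell_1$. Then $\|\widehat D_S-D_S\|_1\le2\eps$, that is, $\tv(\widehat D_S,D_S)\le\eps$.

Apply Fact~\ref{fact:spanner} to $\alpha$ and to $\beta$, for each item and each position. Over the draw of $x^1,\ldots,x^M$ and $S\sim\mu$, the probability that $S$ fails to be good for some item is at most $2n^2K/(M+1)\le\eps/20$. By Markov's inequality, with probability at least $0.95$ over $x^1,\ldots,x^M$, such slates have $\mu$-measure at most $\eps$. Together with the accuracy of the estimates, this gives success probability at least $0.9$.
\end{proof}

\end{document}
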